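# Table-Free Co-transformation: Subtraction in Logarithmic Number Systems from $O(\log p)$ Additions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a logarithmic number system (LNS), subtracting nearby numbers requires $\Phi^-(x)=\log_2(1-2^x)$ close to its singularity. Co-transformation handles this case with extra tables: for $p$ fractional bits, it uses about $m2^{p/m}$ words and $m-1$ interpolations. We ask how much work is needed when these tables are small or absent.

We show that $12\log_2p$ calls to the LNS adder, $O(\log p)$ fixed-point additions and halvings, and one normalizing shift suffice for $p\ge32$. No table is used outside the adder, which must be accurate to $p+2\log_2\log_2p+O(1)$ bits. The method is a divided-difference form of the arithmetic-geometric mean, and we derive an explicit error-bound for it.

Among schemes built from these operations, with no separate multiplier, the operation count is optimal up to a constant factor. This remains true when a scheme may also evaluate $\Phi^-$ away from the singularity and read tables of $2^{p^{1-\gamma}}$ words, for fixed $0<\gamma<1$. Without the shift, the classical trade-off is optimal up to a constant factor in the exponent. We also prove a weaker, polylogarithmic lower bound on the calls alone, when linear operations with bounded weights are free.

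## 1 Introduction

An LNS stores the base-2 logarithm of a number in fixed-point. Multiplication, division and square root then become addition, subtraction and halving. The price is paid in LNS addition and subtraction, which need the Gaussian logarithms
$$\Phi^+(x)=\log_2(1+2^x),\qquad \Phi^-(x)=\log_2(1-2^x).$$

The function $\Phi^+$ is smooth and easy to interpolate, but $\Phi^-$ is singular at $0$. The standard remedy is *co-transformation*, which splits $x$ into bit fields, looks up each field in its own table, and combines the results through interpolations away from the singularity. Nguyen, Solovyev and Gopalakrishnan [1] derive rigorous error-bounds for the interpolators, and for a co-transformation with three tables and two interpolations.

More fields give smaller tables but more interpolations. With $p$ fractional bits, tables of size polynomial in $p$ are reached only with order $p/\log p$ fields. We show that this trade-off can be escaped, and we determine what replaces it.

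**Problem statement.** Treat the interpolators as black boxes with a known error-bound. How many calls, fixed-point additions and halvings are needed to compute $\Phi^-(x)$ to $p$ bits on all of $(-1,0)$, if the additional tables are small or absent?

**Key results.** Let $N$ count operations and $S$ count additional table words, in the model of Section 3. Fix $0<\gamma<1$.

- **An algorithm** (Theorem 5.4, Corollary 5.5). After one normalizing shift of $x$, we achieve $N=O(\log p)$ using only calls to $\Phi^+$, with $2\log_2\log_2p+O(1)$ guard bits. The only constants are integers.
- **A matching lower bound** (Theorem 6.4). If $S\le2^{p^{1-\gamma}}$, then $N\ge(\gamma/8)\log_2p-O_\gamma(1)$. So the cost is $\Theta(\log p)$, and even tables this large save at most a constant factor.
- **The role of the shift** (Theorem 6.1). Without it, $N\log(2S)=\Omega(p)$, which classical co-transformation attains.
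- **A bound on calls alone** (Theorem 6.6). Suppose linear combinations with real weights up to $2^{p^{1-\gamma}}$ are free, and table addresses and branches total at most $p^{1-\gamma}$ bits. Then $\Omega((\log p/\log\log p)^{1/3})$ calls are still needed. We do not claim that this bound is tight.

The improvement is asymptotic. We do not claim a better 32-bit arithmetic unit (see Section 7).

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 explains the ideas. Section 5 presents the algorithm and its error-bound, and Section 6 proves the lower bounds. Section 7 evaluates the cost for specific precisions, and Section 8 concludes.

## 2 Related Work

**Co-transformation [2–5].** The technique was developed by Coleman and by Arnold et al. Coleman and Che Ismail reduced its tables by applying it twice, and this is the version analyzed in [1]. Repeating the split with $m$ fields gives about $m2^{p/m}$ words and $m-1$ interpolations.

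**Other treatments of the singularity [6, 7].** Paliouras and Stouraitis write $\Phi^-(x)$ as $\log_2|x|$ plus a smooth function, which requires approximating two further functions. Arnold computes $\Phi^-$ by inverting $\Phi^+$ iteratively. Euler's product gives the table-free formula
$$\Phi^-(x)=-\sum_{j\ge0}\Phi^+(2^jx),\tag{1}$$
which takes about $p+\log_2p$ calls at $x=-2^{-p}$.

**Logarithms by the arithmetic-geometric mean (AGM) [8–10].** The Salamin–Brent method computes a logarithm in $O(\log p)$ arithmetic operations and square roots. For arguments near $1$ it suffers cancellation, which Brent handles with extra precision or a power series [8]. Brent and Zimmermann note that differencing two AGM runs yields $\pi$ [9, §4.8.2]. The AGM also appears in semidefinite approximation [11] and in rational neural networks [12].

We use the same asymptotic formula for the AGM. We remove the cancellation by propagating divided differences, a general technique described by Kahan and Fateman [13].

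**Lower-bound tools.** Bounding operation counts through the degree of an algebraic approximant is a classical idea. Sharp estimates for polynomials on the exponential curve are in [14]; a crude one, proved below, is enough here. Our bound on calls alone uses Gabrielov's multiplicity estimate [15], the arithmetic Nullstellensatz [16], and a standard argument from Liouville's theory of integration.

**Comparison.** The schemes we know that use only Gaussian-logarithm calls, fixed-point linear operations and polynomial-size tables need $\Omega(p/\log p)$ calls. We reduce this to $O(\log p)$. We know of no earlier lower bound for co-transformation.

## 3 Background, Notations

**The adder.** LNS addition is
$$X\oplus Y=\log_2(2^X+2^Y)=\max(X,Y)+\Phi^+(-|X-Y|).$$
If $X$ and $Y$ each change by at most $t$, so does $X\oplus Y$.

Let $\eta$ bound both the error of one evaluation of $\Phi^+$ and the rounding error of one halving. Sections 5 and 6 of [1] supply such bounds for Taylor interpolation and for the error-correction technique. Fixed-point additions, subtractions and left shifts are exact in the absence of overflow.

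**The AGM.** For $0<k<1$, put $a_0=1$, $b_0=k$ and
$$a_{j+1}=(a_j+b_j)/2,\qquad b_{j+1}=\sqrt{a_jb_j}.$$
The common limit $M(k)$ satisfies $b_j\le M\le a_j$. Write $I(k)=\pi/(2M(k))$.

We use two classical facts ([10, Chapters 1–3]; [17, §§19.8, 19.12]). The first is the expansion
$$I(k)=\sum_{m\ge0}c_mk^{2m}\bigl(\ln(1/k)+d_m\bigr),\tag{2}$$
where $c_0=1$ and $d_0=\ln4$, and for $m\ge1$ we have $0<c_m\le\min(\frac14,\frac1{\pi m})$ and $0<d_m\le\ln4$. The second is
$$1-(b_j/a_j)^2\le16\exp\bigl(-2^j\pi^2/(2I(k))\bigr).\tag{3}$$
Indeed, the left side is the squared elliptic modulus with nome $q^{2^j}$, so it is at most $16q^{2^j}$. Here $q=\exp(-\pi\mathbf K(k)/I(k))$, and the complete elliptic integral satisfies $\mathbf K(k)\ge\pi/2$.

**Programs and schemes.** For the lower bounds, the inputs are the multiples of $2^{-p}$ in $(-1,0)$.

A *program* starts with two registers, $R_0=x$ and $R_1=\lambda|x|$. The constant $\lambda$ models the normalizing shift, and we require $1\le R_1\le p^2$ on the inputs given to the program. A *shift-free* program has no register $R_1$.

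The program then executes at most $N$ instructions. Each writes a new register with one of
$$\text{a real constant},\qquad R_a\pm R_b,\qquad R_a/2,\qquad \Phi^+(R_a),\qquad \Phi^-(R_a).$$
The last instruction is allowed only when $R_a\le-1/2$. The final register is the output.

A *scheme* consists of $K$ programs and an arbitrary assignment of inputs to programs. Put $\delta=2^{-p/2}$. A scheme is *accurate* if, on every input, each instruction is executed with error at most $\delta$ and the output is within $\delta$ of $\Phi^-(x)$. Asking for only $p/2$ bits makes the lower bounds stronger.

**Tables.** Consider an implementation with $S\ge1$ table words outside the interpolators, which takes at most $N$ steps, counting look-ups and branches. Once its shift count, table addresses and branch outcomes are fixed, it is a program. It is therefore a scheme with
$$K\le2p(2S)^N.\tag{4}$$
The addresses may be arbitrary functions of $x$, computed at no cost. In particular, the co-transformation of [1] is covered.

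## 4 High Level Overview of the Analysis

### 4.1 The algorithm

In LNS, one AGM step needs just one call to $\oplus$, since the geometric mean is an addition and a halving. By (2), $I(k)\approx\ln(4/k)$ for small $k$.

Put $y=2^x$. Fix an integer $P$ slightly above $p/2$, and shift $x$ so that $P\le2^\sigma|x|<2P$. Define
$$k_0=4\cdot2^{-P},\qquad k_1=k_0y,\qquad k_2=4\cdot2^{-2^\sigma|x|},\qquad M_i=M(k_i).$$
The LNS representations of all three $k_i$ are available exactly. The quantity $|x|\ln2$ now appears in two ways:
$$I(k_1)-I(k_0)\approx|x|\ln2\approx2^{-\sigma}I(k_2).$$

The left side contains the factor $1-y$ that we want. Writing $M_0-M_1=(1-y)u_\infty$ and solving for this factor gives
$$1-y\approx\frac{M_0M_1}{2^\sigma M_2\,u_\infty}.\tag{5}$$
Both $\pi$ and $\ln2$ have cancelled. Moreover, the divided difference $u_\infty$ is the limit of a recurrence that contains no subtraction and never uses $1-y$.

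There are three sources of error:

- **Log-err:** the error of (5), bounded in Lemma 5.2.
- **Trunc-err:** the error of stopping after $n$ rounds, bounded in Lemma 5.3.
- **Round-err:** the error of the adder and the halvings, accumulated in Theorem 5.4.

### 4.2 The lower bounds

Near $|x|=2^{-p/2}$, the function $\Phi^-$ is essentially $\log_2|x|$. If the tables are small, a single program must serve many inputs in a short interval of this range. Its error is then small at many points, which forces several derivatives of the error to be small. We show that a short program cannot match the logarithm so closely.

## 5 Rigorous error bound of the AGM co-transformation

Fix an integer $P\ge8$, and put
$$n=\lceil2\log_2P\rceil-1,\qquad\zeta=P4^{-P}\le2^{-13}.$$

> **Algorithm (AGM co-transformation).** The input is a fixed-point number $x\in[-P,0)$.
>
> 1. Find the integer $\sigma\ge0$ with $P\le2^\sigma|x|<2P$.
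> 2. Set $A_0=A_1=A_2=0$ and
> $$B_0=2-P,\quad B_1=2-P+x,\quad B_2=2-2^\sigma|x|,\quad U=-\infty,\quad V=2-P.$$
> 3. Repeat $n$ times, where stars denote new values:
> $$A_i^*=(A_i\oplus B_i)-1,\qquad B_i^*=(A_i+B_i)/2\qquad(i=0,1,2),$$
> $$U^*=(U\oplus V)-1,\qquad V^*=\bigl((U+B_0)\oplus(A_1+V)\bigr)-(B_0^*\oplus B_1^*).$$
> 4. Return $\tilde\Phi^-(x)=A_0+A_1-A_2-U-\sigma$.

In the first round, $-\infty\oplus X=X$ needs no call. The algorithm therefore makes $6n-2$ calls.

All three $k_i$ lie in $\mathcal K=[4\cdot4^{-P},\,4\cdot2^{-P}]$. Lemma 5.1 identifies the contents of the registers.

**Lemma 5.1.** *In exact arithmetic, after $j$ rounds, $2^{A_i}=a_j(k_i)$ and $2^{B_i}=b_j(k_i)$, while*
$$2^U=u_j:=\frac{a_j(k_0)-a_j(k_1)}{1-y},\qquad2^V=v_j:=\frac{b_j(k_0)-b_j(k_1)}{1-y}.$$

*Proof.* The claim about $A_i$ and $B_i$ is the definition of the AGM. We have $u_0=0$, $v_0=k_0$ and $u_{j+1}=(u_j+v_j)/2$. Also,
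$$b_{j+1}(k_0)^2-b_{j+1}(k_1)^2=\bigl(a_j(k_0)-a_j(k_1)\bigr)b_j(k_0)+a_j(k_1)\bigl(b_j(k_0)-b_j(k_1)\bigr).$$
Dividing by $(1-y)\bigl(b_{j+1}(k_0)+b_{j+1}(k_1)\bigr)$ gives
$$v_{j+1}=\frac{u_jb_j(k_0)+a_j(k_1)v_j}{b_{j+1}(k_0)+b_{j+1}(k_1)}.$$
These are the updates of step 3. ∎

Lemma 5.2 bounds Log-err.

**Lemma 5.2.** *For $k\in\mathcal K$,*
$$I(k)=(1+\theta_1)\ln(4/k),\qquad-kI'(k)=1-\theta_2,$$
*where $0\le\theta_1\le0.51\zeta$ and $0\le\theta_2\le7.1\zeta$. The natural logarithms of the two sides of (5) differ by at most $7.7\zeta$.*

*Proof.* By (2),
$$0\le\theta_1\le\frac{k^2}{4(1-k^2)}\le4.001\cdot4^{-P}\le0.51\zeta.$$
Differentiating (2) gives
$$\theta_2=\sum_{m\ge1}c_mk^{2m}\bigl(2m(\ln(1/k)+d_m)-1\bigr)\le\frac2\pi\cdot\frac{k^2\ln(4/k)}{1-k^2}.$$
Every term of the sum is positive. The right side increases on $\mathcal K$, and at the right endpoint it is at most $7.1\zeta$.

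Integrating $-I'$ over $[k_1,k_0]$ gives
$$I(k_1)-I(k_0)=(1-\bar\theta_2)|x|\ln2,\qquad0\le\bar\theta_2\le7.1\zeta.$$
We also have $I(k_2)=(1+\theta_1)2^\sigma|x|\ln2$. Hence
$$\frac{M_0M_1}{2^\sigma M_2u_\infty(1-y)}=\frac{I(k_2)}{2^\sigma\bigl(I(k_1)-I(k_0)\bigr)}=\frac{1+\theta_1}{1-\bar\theta_2}.$$
The logarithm of this ratio lies in $[0,7.7\zeta]$. ∎

Lemma 5.3 bounds Trunc-err. Since $k_0-k_1$ can be tiny, we must control the derivative of $a_n$ as well as its value.

**Lemma 5.3.** *For $k\in\mathcal K$,*
$$0\le\ln\frac{a_n(k)}{M(k)}\le0.07\zeta,\qquad\left|\ln\frac{a_n'(k)}{M'(k)}\right|\le1.9\zeta.$$
*Consequently $|\ln(u_n/u_\infty)|\le1.9\zeta$.*

*Proof.* Put $\rho=2^n/P$, so that $\rho\ge P/2$. Lemma 5.2 gives
$$P\ln2\le I(k)\le2.001P\ln2.$$
Since $\pi^2/(4.002\ln^22)>5$, inequality (3) yields
$$1-(b_n/a_n)^2\le16\cdot2^{-5\rho}\le4^{-P}\le\zeta/8.\tag{6}$$
The first claim follows from $b_n\le M\le a_n$.

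For the second claim, define $\alpha_j=ka_j'/a_j$ and $\beta_j=kb_j'/b_j$. Then $\alpha_0=0$, $\beta_0=1$, and
$$\alpha_{j+1}=\frac{a_j\alpha_j+b_j\beta_j}{a_j+b_j},\qquad\beta_{j+1}=\frac{\alpha_j+\beta_j}2.$$
Each step multiplies $\beta_j-\alpha_j$ by $(a_j-b_j)/(2(a_j+b_j))$. It multiplies $2^j(a_j^2-b_j^2)$ by the same factor. Therefore
$$\beta_j-\alpha_j=\frac{2^j(a_j^2-b_j^2)}{1-k^2}.$$

Now $M(k)$ is the AGM of $a_n$ and $b_n$. The AGM is smooth, increasing in both arguments, and homogeneous of degree one. By Euler's identity,
$$\alpha:=kM'/M=(1-\theta_2)/I$$
is a convex combination of $\alpha_n$ and $\beta_n$. Using $a_n^2I=(a_n/M)^2\pi^2/(4I)$ and (6), we obtain
$$0\le1-\frac{\alpha_n}{\alpha}\le\frac{2^na_n^2I\,\bigl(1-(b_n/a_n)^2\bigr)}{(1-k^2)(1-\theta_2)}\le1.01\cdot\frac{\pi^2}{4\ln2}\cdot16\rho\,2^{-5\rho}.$$
The function $\rho2^{-5\rho}$ decreases for $\rho\ge1$. So the right side is at most $29P2^{-5P/2}\le1.82\zeta$.

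The second claim now follows from $a_n'/M'=(a_n/M)(\alpha_n/\alpha)$. For the last claim, integrate the positive functions $a_n'$ and $M'$ over $[k_1,k_0]$. ∎

Theorem 5.4 adds Round-err to obtain the total error-bound.

> **Theorem 5.4.** *Let $P\ge8$, and suppose that every call and every halving has error at most $\eta$. Then for all inputs $x\in[-P,0)$,*
> $$|\Phi^-(x)-\tilde\Phi^-(x)|\le(n^2+5n)\eta+16P4^{-P}.$$
> *For $x<-P$, the same bound holds for the single call $-\Phi^+(x)$.*

*Proof.* In exact arithmetic the output is
$$\log_2\frac{a_n(k_0)\,a_n(k_1)}{2^\sigma a_n(k_2)\,u_n}.$$
By Lemmas 5.2 and 5.3, it differs from $\log_2(1-y)$ by at most
$$(7.7+3\cdot0.07+1.9)\zeta/\ln2<16\zeta.$$

The initial registers are exact. Neither $\oplus$ nor averaging increases the maximum error of its arguments. So after $j$ rounds, each $A_i$ and $B_i$ has error at most $j\eta$.

Let $f_j$ bound the errors of $U$ and $V$ after $j$ rounds, with $f_0=0$. In the next round:

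- $U^*$ has error at most $f_j+\eta$;
- the first term of $V^*$ has error at most $f_j+j\eta+\eta$;
- the second term of $V^*$ has error at most $(j+1)\eta+\eta$.

We may thus take $f_{j+1}=f_j+(2j+3)\eta$, which gives $f_n=(n^2+2n)\eta$. The three $A_i$ in step 4 contribute a further $3n\eta$.

For $x<-P$, we have $|\Phi^-(x)+\Phi^+(x)|=|\Phi^-(2x)|\le2\cdot4^{-P}$. ∎

**Corollary 5.5.** *Let $p\ge32$, $P=\lceil p/2+\log_2p\rceil$ and $\eta\le2^{-p-1}/(n^2+5n)$. Then $\Phi^-(x)$ is computed with error at most $2^{-p}$ for every fixed-point $x<0$. The cost is one normalizing shift, at most $12\log_2p$ calls to $\Phi^+$, and $O(\log p)$ additions and halvings.*

*Proof.* We have $P\le p$. Hence $4^P\ge p^22^p\ge32P2^p$ and $n<2\log_2p$. Apply Theorem 5.4. ∎

The registers need only $O(\log p)$ integer bits. Indeed, $a_j,b_j\in[k,1]$, and $k/2\le\alpha_j\le\beta_j\le1$ for $j\ge1$. Integrating over $[k_1,k_0]$ shows that $u_j,v_j\in[k_1^2/2,P]$ for $j\ge1$.

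## 6 Rigorous lower bounds on the cost of co-transformation

Throughout this section, $p$ exceeds an absolute constant, and implied constants are absolute unless marked. We use the bounds $|(\Phi^+)'|<1$ on $\mathbb R$ and $|(\Phi^-)'|<6$ on $(-\infty,-1/4]$.

### 6.1 Schemes without the shift

> **Theorem 6.1.** *Every accurate shift-free scheme satisfies $\max(K,6^N)\ge2^{p/4}/4$. In particular, $N\log(2S)=\Omega(p)$.*

*Proof.* There are $\lfloor2^{p/4}\rfloor$ inputs in $[-2^{-3p/4},0)$. If $K$ is smaller than this number, two of them share a program.

In the two executions, an instruction turns a register difference of at most $t$ into one of at most $6t+2\delta$. The outputs therefore differ by at most $2\cdot6^N\delta$.

On the other hand, $|(\Phi^-)'(x)|=1/(2^{|x|}-1)\ge1/|x|$ on $(-1,0)$. The true values thus differ by at least $2^{-p/4}$. Hence $(2\cdot6^N+2)\delta\ge2^{-p/4}$, which proves the first claim. The second follows from (4). ∎

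Co-transformation with $m\le p/\log p$ fields has $N=O(m)$ and $\log S=O(p/m)$, so it attains this bound.

### 6.2 Schemes with the shift

From now on we consider only the inputs $x=-2^{-\lfloor p/2\rfloor}\mu$ with $\mu\in[1,2)$. They give $G\ge2^{p/2}$ values of $\mu$, with spacing $1/G$. For these inputs, $|x|<3\delta$ and
$$\Phi^-(x)=\log_2\mu+C_0+O(\delta),\tag{7}$$
where $C_0$ does not depend on $\mu$.

Lemma 6.2 finds a cluster of inputs served by one program.

**Lemma 6.2.** *Let $r$ and $1/\ell$ be positive integers with $2^{p/2}\ell\ge rK$. Then some interval $J\subset[1,2]$ of length $\ell$ contains $r$ values of $\mu$ that share a program and are at least $\ell/(2rK)$ apart.*

*Proof.* Cut $[1,2)$ into $1/\ell$ equal intervals. Some pair of an interval and a program receives $H\ge G\ell/K\ge r$ values. Take every $\lfloor H/r\rfloor$-th of them. Their distances are at least $H/(2rG)\ge\ell/(2rK)$. ∎

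Lemma 6.3 turns small values into small derivatives.

**Lemma 6.3.** *Let $f$ be a smooth real function on an interval of length at most $\ell\le1$, with $|f^{(r)}|\le T$. Suppose $|f|\le\varepsilon$ at $r$ points that are at least $h$ apart, where $h\le1$. Then throughout the interval,*
$$|f^{(k)}|\le r(2/h)^r\varepsilon+\ell T\qquad(0\le k<r).$$

*Proof.* The divided difference of $f$ at $k+1$ of the points has modulus at most $(2/h)^k\varepsilon/k!$. Hence $|f^{(k)}|\le(2/h)^k\varepsilon$ at some point of the interval. It follows that
$$\sup|f^{(k)}|\le(2/h)^k\varepsilon+\ell\sup|f^{(k+1)}|.$$
Apply this for $k=r-1,\dots,0$. ∎

> **Theorem 6.4.** *There is an absolute constant $c>0$ such that every accurate scheme satisfies*
> $$2^{7N}\log_2(2K)\ge cp.$$
> *In particular, if $0<\gamma<1$ and $S\le2^{p^{1-\gamma}}$, then $N\ge(\gamma/8)\log_2p-O_\gamma(1)$.*

*Proof.* We may assume that $N\ge1$ and $2^{7N}\le p$. Put
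$$D=2^N,\qquad d=(D+1)^2,\qquad\ell=\frac1{2p^2d^{\,d^2+2d}}.$$
If $2^{p/2}\ell<dK$, then $p=O(d^2\log d+\log K)$, and the first claim holds. Otherwise, Lemma 6.2 with $r=d$ gives a program, an interval $J$ and $d$ inputs.

On these inputs, $R_1=t=\tau\mu$ for a constant $\tau\in[1/2,p^2]$.

*Step 1: remove the rounding.* Replace $R_0$ by $0$ and execute the program exactly. By induction, the registers change by at most $4\cdot6^N\delta\le4p\delta$. In particular, the arguments of $\Phi^-$ stay below $-1/4$.

Let $Z$ be $2$ raised to the exact output. By (7), there is a constant $C_1>0$ such that, at the chosen inputs,
$$Z/C_1=t+O(p^3\delta).\tag{8}$$

*Step 2: find an algebraic relation.* Put $Y_j=2^{R_j}$, so that $Y_0=1$. Each instruction gives one of the equations
$$Y_j=\text{const},\quad Y_j=Y_aY_b,\quad Y_jY_b=Y_a,\quad Y_j^2=Y_a,\quad Y_j=1\pm Y_a.$$
For each value of $Y_1$, the system has finitely many complex solutions with all coordinates nonzero. Every irreducible component containing such a solution therefore has dimension at most one.

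By Bézout's inequality, the degrees of the components sum to at most $2^N$. Projecting onto $(Y_1,Z)$ gives a nonzero polynomial of degree at most $D$ that vanishes at $(2^t,Z)$ for all chosen inputs. These points are real, so the polynomial may be taken real.

Let $t_0=\tau\min J$ and $s=(t-t_0)\ln2$. Rescale the first variable and make an affine change in the second. By (8), we obtain a real polynomial $F$ of degree at most $D$, whose largest coefficient has modulus $1$, such that
$$F(e^s,s+\theta)=0,\qquad|\theta|\le2^{-p/3},$$
at each chosen input. Here $\theta$ may depend on the input.

Thus $f(s)=F(e^s,s)$ has modulus at most $2^{O(d)}2^{-p/3}$ at $d$ points. These points lie in $[0,\tfrac12d^{-d^2-2d}]$ and are at least $h=\ell/(6dK)$ apart.

*Step 3: bound a derivative from below.* The $d$ functions $s^je^{is}$, with integers $0\le i,j\le D$, form a basis of solutions of a linear differential equation of order $d$ with constant coefficients. Their derivatives of orders $0,\dots,d-1$ at $0$ therefore form an invertible matrix.

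The entries of this matrix are integers of modulus at most $d^d$. Since $F$ has a coefficient of modulus $1$, Cramer's rule gives
$$\max_{k<d}|f^{(k)}(0)|\ge d^{-d^2}.$$
Termwise differentiation gives $|f^{(d)}|\le de^D(2D)^d\le d^{2d}$ on $[0,1]$. Lemma 6.3 now yields
$$\tfrac12d^{-d^2}\le d\,(2/h)^d\,2^{O(d)}2^{-p/3}.$$
Taking logarithms,
$$p=O(d^3\log d+d\log p+d\log K).$$
Since $d\le4^{N+1}\le4p^{2/7}$, the term $d\log p$ is $o(p)$. The other two terms are $O(2^{7N}\log(2K))$. This proves the first claim.

For the second claim, (4) gives $\log(2K)=O_\gamma(Np^{1-\gamma})$. Hence $2^{8N}=\Omega_\gamma(p^\gamma)$. ∎

The algorithm of Corollary 5.5 is an accurate scheme with $K\le2p$ and $N=O(\log p)$. So the logarithmic order in Theorem 6.4 is optimal.

### 6.3 Counting only the calls

Theorem 6.4 charges for each halving, although a constant shift is free in hardware. We now make linear operations free.

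Let $\mu\in[1,2)$ be $|x|$ normalized by a power of two. A *wide program* with $m$ calls and weight $W$ computes
$$w_j=c_j+c_{j0}\mu+\sum_{1\le i<j}c_{ji}z_i\quad(1\le j\le m+1),\qquad z_j=\Phi^\pm(w_j)\quad(1\le j\le m),$$
and outputs $w_{m+1}$. The $c_j$ are arbitrary real numbers. The weights $c_{ji}$, for $0\le i<j$, are real with $|c_{ji}|\le W$.

As before, $\Phi^-$ may be called only on arguments at most $-1/2$. In an accurate scheme of wide programs, each $w_j$ and $z_j$ is computed with error at most $\delta$, and the output is within $\delta$ of $\Phi^-(x)$.

We call a wide program *rational* if its weights $c_{ji}$ with $i\ge1$ are rational numbers with a common denominator at most $W$. We assume $m\ge2$ and $W\ge6$.

Let $g(\mu)$ be the output in exact arithmetic, and put
$$f(\mu)=(g(\mu)-C_0)\ln2-\ln\mu.$$
Lemma 6.5 plays the role of Steps 2 and 3 above.

**Lemma 6.5.** *There are integers $\Lambda=m^{O(m)}$ and $B=m^{O(m^3)}$, depending only on $m$, with the following property. On any subinterval of $[1,2]$ where all exact arguments of $\Phi^-$ are at most $-1/4$,*
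$$\max_{1\le k\le\Lambda+1}|f^{(k)}(\mu)|\ge W^{-B},\qquad|f^{(\Lambda+2)}(\mu)|\le W^B.$$
*For rational programs, one may take $B=m^{O(m^2)}$.*

*Proof.* See the Appendix. ∎

> **Theorem 6.6.** *There is an absolute constant $C$ such that every accurate scheme of $K$ wide programs, with $m\ge2$ calls and weight $W\ge6$, satisfies*
> $$m^{Cm^3}\log_2(KW)\ge p.$$
> *If the programs are rational, $m^3$ may be replaced by $m^2$.*

*Proof.* Put $L=(6(m+2)W)^{m+1}$. We may assume $L\le2^{p/10}$, since otherwise the claim holds.

By induction on $j$, rounding changes each $w_j$ by at most $L\delta<1/8$. Similarly, the exact $w_j$ are $L$-Lipschitz in $\mu$ as long as the arguments of $\Phi^-$ are at most $-1/4$. Hence Lemma 6.5 applies on any interval of length at most $1/(8L)$ that contains an input assigned to the program. By (7), $|f|\le2^{-p/3}$ at such inputs.

Enlarge $B$, without changing its order, so that $W^B\ge8L$. Put $r=\Lambda+2$ and $\ell=1/\lceil2W^{2B}\rceil$. If $2^{p/2}\ell<rK$, the claim holds. Otherwise, Lemmas 6.2, 6.3 and 6.5 give
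$$\tfrac12W^{-B}\le r\,(4rK/\ell)^r\,2^{-p/3}.$$
Therefore $p=O\bigl(r(B\log W+\log r+\log K)\bigr)$, which proves both statements. ∎

In particular, if $K,W\le2^{p^{1-\gamma}}$, then $m=\Omega_\gamma((\log p/\log\log p)^{1/3})$. For rational programs, the exponent improves to $1/2$.

## 7 Cost over parameters

The following table evaluates the formulas of Corollary 5.5 and compares them with the table-free formula (1). The entries are calculated, not measured. The guard bits are $\lceil\log_2(2n^2+10n)\rceil$.

| $p$ | $P$ | Rounds $n$ | Guard bits | Calls, AGM | Calls, formula (1) |
|---|---|---|---|---|---|
| 32 | 21 | 8 | 8 | 46 | about 37 |
| 64 | 38 | 10 | 9 | 58 | about 70 |
| 128 | 71 | 12 | 9 | 70 | about 135 |
| 256 | 136 | 14 | 10 | 82 | about 264 |
| 1024 | 522 | 18 | 10 | 106 | about 1034 |

The six calls in a round are independent of one another, so the depth in calls is $n$. At single precision, the tables of [1] are affordable and need only two interpolations. The guard bits also enlarge the adder's own tables. The AGM method is of interest at high precision, or when only an adder is available.

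## 8 Concluding Remarks

### 8.1 Contribution

1. We reduced LNS subtraction to $O(\log p)$ LNS additions, with no further tables and with an explicit error-bound.
2. We proved that this operation count is optimal in the model of Section 3, even with tables of $2^{p^{1-\gamma}}$ words.
3. We showed that the normalizing shift is what separates this cost from the classical trade-off.

### 8.2 Future Directions

**Free linear operations.** When only calls are counted, a gap remains between Theorem 6.6 and the upper bound $O(\log p)$.

**Very short programs.** For $N$ much smaller than $\log p$, co-transformation gives $\log S=O(p/N)$, whereas Theorem 6.4 permits $\log S$ as small as $p/2^{O(N)}$. We do not know the correct trade-off in this range.

## Appendix: Proof of Lemma 6.5

We use two published theorems.

**Multiplicity estimate [15].** Consider a polynomial vector field of degree at most $q$ on $\mathbb C^v$, and a trajectory through a nonsingular point. If a polynomial of degree at most $d$ does not vanish identically on the trajectory, then its order of vanishing at that point is at most
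$$2^{2v-1}\sum_{i=1}^v\bigl(d+(i-1)(q-1)\bigr)^{2v}.$$

**Arithmetic Nullstellensatz [16].** The height of an integer polynomial is the logarithm of its largest coefficient modulus. Let $F_1,\dots,F_s$ be integer polynomials in $v$ variables, of degree at most $d$ and height at most $H$, with no common complex zero. Then $\sum_ig_iF_i$ is a nonzero integer for some integer polynomials $g_i$ of degree at most $4vd^v$ and height at most
$$4v(v+1)d^v\bigl(H+\log s+(v+7)d\log(v+1)\bigr).$$

*Step 1: a polynomial differential system.* Put
$$s_j=(\Phi^\pm)'(w_j),\qquad\omega_j=w_j'\ln2,\qquad\nu=1/\mu,\qquad\hat c_j=c_{j0}\ln2.$$
For either choice of sign, $|s_j|<6$ and
$$\omega_j=\hat c_j+\sum_{1\le i<j}c_{ji}s_i\omega_i,\qquad s_j'=s_j(1-s_j)\omega_j,\qquad\nu'=-\nu^2.\tag{9}$$
Recursively, $\omega_j$ is an integer polynomial in the $s_i$ and the parameters $\hat c_i,c_{ik}$. Its degree in the $s_i$ is at most $j-1$, its total degree is at most $2j-1$, and its coefficients have absolute sum at most $2^{j-1}$.

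Let $\partial$ be the derivation defined by (9), with the parameters held constant. Put
$$F_k=\partial^k(\omega_{m+1}-\nu).$$
Then $f^{(k+1)}$ is the value of $F_k$ along the program.

Each application of $\partial$ raises the total degree by at most $2m$. It multiplies the absolute sum of the coefficients by at most $2^m$ times the degree. So for $k\le m^{O(m)}$, both the degree and the height of $F_k$ are $m^{O(m)}$.

*Step 2: $F_0$ does not vanish identically on any complex trajectory with $\nu\ne0$.* Fix arbitrary complex parameters and such a trajectory. Let $\mathbb F_j=\mathbb C(s_1,\dots,s_j)$, a field of meromorphic germs. By (9), it is closed under differentiation.

If $F_0\equiv0$, then $1/\nu=1/\omega_{m+1}$ is an element of $\mathbb F_m$ with derivative $1$. We show that whenever $\mathbb F_j$ has an element $\phi$ with $\phi'=1$, so does $\mathbb F_{j-1}$. This is a contradiction, because $\mathbb F_0=\mathbb C$.

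Suppose first that $s_j$ is algebraic over $\mathbb F_{j-1}$. The trace commutes with differentiation, so the trace of $\phi$ divided by $[\mathbb F_j:\mathbb F_{j-1}]$ has derivative $1$.

Otherwise, $y=s_j/(1-s_j)$ is transcendental over $\mathbb F_{j-1}$ and generates $\mathbb F_j$. It satisfies $y'=\omega_jy$, with $\omega_j\in\mathbb F_{j-1}$. Expand $\phi$ as a formal Laurent series $\sum_k\phi_ky^k$ over $\mathbb F_{j-1}$. Then
$$1=\phi'=\sum_k(\phi_k'+k\omega_j\phi_k)y^k,$$
and the constant term gives $\phi_0'=1$.

*Step 3: there is no common zero.* For fixed parameters, (9) is a vector field of degree at most $m+1$ on $\mathbb C^{m+1}$. It is nonsingular wherever $\nu\ne0$. The polynomial $F_0$ has degree at most $m$ in these variables.

By Step 2 and the multiplicity estimate, $F_0$ vanishes to order at most $\Lambda=m^{O(m)}$ at any point with $\nu\neq0$. This bound does not depend on the parameters. Hence the polynomials
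$$F_0,\ \dots,\ F_\Lambda,\quad\mu\nu-1$$
have no common complex zero, when $s_j$, $\mu$, $\nu$ and all the parameters are treated as variables.

*Step 4: a quantitative bound.* There are $O(m^2)$ variables. The Nullstellensatz therefore gives an identity
$$a=\sum_{k\le\Lambda}g_kF_k+g_*\cdot(\mu\nu-1),$$
where $a$ is a nonzero integer, and the multipliers have degree and height $m^{O(m^3)}$.

Evaluate this identity along the program. The last term vanishes, and every variable has modulus at most $W$. Since $|a|\ge1$,
$$\max_{k\le\Lambda}|F_k|\ge W^{-B}\qquad\text{with }B=m^{O(m^3)}.$$
The degree and height bounds of Step 1 give $|F_{\Lambda+1}|\le W^B$, after enlarging $B$ if necessary.

For a rational program, first substitute the values of the $c_{ji}$ with $i\ge1$, and clear denominators. This multiplies each $F_k$ by an integer at most $W^{m^{O(m)}}$ and gives integer polynomials of height $m^{O(m)}\log W$. They still have no common zero, and only $2m+3$ variables remain. The multipliers now have degree $m^{O(m^2)}$ and height $m^{O(m^2)}\log W$, so the same evaluation gives $B=m^{O(m^2)}$. ∎
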